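# The Critical Temperature of Aggregation with Exponential Weights in Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

An aggregate with exponential weights classifies by a weighted vote. The known oracle inequalities for this vote lose a factor 2 in front of the best excess risk in the family. We ask for which temperatures the vote mimics the best classifier with leading constant 1 and the optimal residual term.

With $n$ observations, a power of $n$ classifiers and a margin parameter $q<\infty$, the temperature $n^\kappa$ has this property if and only if $\kappa<1/(2q+4)$. This exponent is half of the one allowed by the hinge risk, and it equals $1/4$ without margin assumption. We determine the worst-case regret at every temperature, up to a logarithmic factor in one term. For a vote of three classifiers drawn from the weights, we determine it up to constants. As an application, the aggregate of Sobolev SVM classifiers performs like the best SVM of its grid, with constant 1.

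**Keywords:** classification, aggregation of classifiers, exponential weights, majority vote, oracle inequalities, support vector machines

## 1. Introduction

Let $(X,Y)$ be a random pair with law $P$ on $\mathbb R^d\times\{-1,1\}$, and let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of it. A real function $f$ has risk $R(f)=\mathbb P(\operatorname{sign}f(X)\ne Y)$, where $\operatorname{sign}(0)=1$. We write $\eta(x)=\mathbb P(Y=1\mid X=x)$, $f^*=\operatorname{sign}(2\eta-1)$ for the Bayes rule, and $R(f,f^*)=R(f)-R(f^*)$ for the excess risk.

Let $\mathcal F=(f_j)$ be a family of at most $M$ fixed classifiers with values in $\{-1,1\}$. The aggregate with exponential weights at temperature $T>0$ is

$$\tilde f_n=\sum_j\omega_jf_j,\qquad \omega_j=\frac{\exp\big(T^{-1}\sum_{i=1}^nY_if_j(X_i)\big)}{\sum_k\exp\big(T^{-1}\sum_{i=1}^nY_if_k(X_i)\big)}.\tag{1}$$

It predicts with $\operatorname{sign}\tilde f_n$, which we call *the vote*. We judge a procedure $\hat f$ by its *regret*

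$$\rho(\hat f)=\mathbb ER(\hat f)-\min_jR(f_j).$$

The vote need not belong to $\mathcal F$, so its regret can have either sign.

Following Lecué (2007a), Loustau (2008) applies (1) with $T=1$ to Support Vector Machines (SVM) with a Sobolev kernel, computed over a grid of smoothing parameters. He observes that his experiments need no temperature parameter, and suggests that this is because the SVM of the grid have similar errors. This raises a question. Which temperatures can be used, whatever the family, if the vote is to perform like the best member?

The available theory concerns mainly the hinge risk of $\tilde f_n$. This risk equals $2\sum_j\omega_jR(f_j)$, that is, twice the risk of a single classifier drawn from the weights. For $T=1$, Lecué (2007b) proves an exact oracle inequality for it. He deduces that, under a margin assumption with parameter $q$, for every $a>0$,

$$\mathbb ER(\tilde f_n,f^*)\le2(1+a)\min_jR(f_j,f^*)+C(a)\Big(\frac{\log M}n\Big)^{\frac{q+1}{q+2}}.\tag{2}$$

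In the same paper, empirical risk minimization attains the leading constant 1.

Freund et al. (2004) study the vote at temperatures above $\sqrt n$, up to logarithms. They also obtain a factor 2, and give an example to show that it is needed there. PAC-Bayesian bounds reduce this factor when the vote has large margins or when the errors of the voters are weakly correlated (Langford and Shawe-Taylor, 2002; Germain et al., 2015; Masegosa et al., 2020). These are additional conditions on the weights. The recent oracle inequalities of Qian and Xu (2026), for another vote among near-minimizers, are again multiplicative.

The role of the temperature is better understood for the quadratic loss. Low temperatures are suboptimal (Lecué and Mendelson, 2013), and large constant ones are optimal in expectation (Høgsgaard et al., 2026). The latter result rests on strong convexity of the loss, which is not available here.

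We show that the vote has a critical temperature of its own. Up to a logarithmic factor, it is

$$T_c=\Big(\frac n{\log M}\Big)^{\frac1{2q+4}}.$$

Below it, the factor 2 in (2) disappears and the residual term is optimal. Above it, the vote can be worse than every member of the family by more than this residual term. The hinge risk does not detect the transition, since it remains optimal up to the temperature $T_c^2$.

Section 2 states the upper and lower bounds. Section 3 applies them to SVM classifiers and examines the average over several splits of the sample. Section 4 concludes, and the proofs are gathered in Section 5.

## 2. Statistical Performances

Fix $c_0\ge1$. As in Tsybakov (2004), $P$ has *margin parameter* $q\in[0,\infty)$ if

$$\mathbb P(|2\eta(X)-1|\le t)\le c_0t^q\quad\text{for all }t>0.\tag{3}$$

For $q=\infty$ we require $|2\eta(X)-1|\ge1/c_0$ almost surely. The case $q=0$ is no restriction. We put $\theta=q/(q+1)\in[0,1]$ and use the convention $0^0=1$.

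For $\Delta\in[0,1]$, let $\mathcal P(\Delta)$ be the set of pairs $(P,\mathcal F)$ such that $P$ has margin parameter $q$, the family $\mathcal F$ has at most $M$ members, and $\min_jR(f_j,f^*)\le\Delta$. We always suppose $n\ge2$, $M\ge3$ and $\log M\le n$. We write

$$\ell=\frac{\log M}n,\qquad L=\log M+\log\log(en),\qquad\psi(\Delta)=\sqrt{\Delta^\theta\ell}+\ell^{\frac1{2-\theta}}.$$

The quantity $\psi(\Delta)$ is the optimal rate of aggregation of Lecué (2007b, Theorems 3 and 4).

### 2.1 Oracle Inequalities

**Theorem 1** *There is a constant $C$, depending only on $c_0$, such that for all $T>0$ and all $(P,\mathcal F)\in\mathcal P(\Delta)$,*

$$|\rho(\tilde f_n)|\le C\left(\psi(\Delta)+T\ell+\min\Big\{\Delta,\frac{T^2L^{3/2}}n\Big\}\right).\tag{4}$$

*Moreover,*

$$|\rho(\tilde f_n)|\le C(1+T)\big(\psi(\Delta)+T\ell\big).\tag{5}$$

The extra logarithm in (4) can be removed for a smaller vote. Given the sample, draw $J_1,J_2,J_3$ independently with law $(\omega_j)$. The *committee* is

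$$\check f_n=\operatorname{sign}(f_{J_1}+f_{J_2}+f_{J_3}).$$

Its regret includes the expectation over the draws.

**Theorem 2** *Under the same assumptions, $\check f_n$ satisfies (5) and*

$$|\rho(\check f_n)|\le C\big(\psi(\Delta)+T\ell+\min\{\Delta,T^2\ell\}\big).\tag{6}$$

**Remark 3** (COMPARISON WITH LECUÉ, 2007b) *For $T=1$, inequality (5) replaces the factor $2(1+a)$ of (2) by 1, with the optimal residual term. It stops being optimal as soon as $T\to\infty$. The main point is therefore (4). For instance, with $q=0$, $M=n$ and $T=n^{1/5}$, inequality (5) gives $n^{-3/10}$ up to logarithms, while (4) gives $\sqrt{(\log n)/n}$.*

### 2.2 Lower Bounds

Each of the three terms in (6) is needed, for the vote as well as for the committee.

**Theorem 4** *There is an absolute constant $c>0$ such that, for $\hat f=\tilde f_n$ and for $\hat f=\check f_n$, and for all $q$, $T$ and $\Delta$,*

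$$\sup_{\mathcal P(\Delta)}\rho(\hat f)\ge c\big(\psi(\Delta)+\min\{1,T\ell\}+\min\{\Delta,T^2\ell\}\big)$$

*and*

$$\inf_{\mathcal P(\Delta)}\rho(\hat f)\le-c\min\{\Delta,T^2\ell\}.$$

**Remark 5** (SHARPNESS) *Since a regret is at most 1, Theorems 2 and 4 give the exact order of the worst-case regret of the committee. For the vote, the bounds match at bounded temperatures. In general their last terms differ by at most $L^{3/2}/\log M$, which is of order $\sqrt{\log M}$ when $M\ge\log n$. We have not closed this gap.*

### 2.3 The Critical Temperature

Let $M$ and $T$ depend on $n$, with $\log M=o(n)$. We say that $T$ is *admissible* for a procedure if there is a constant $A$ such that $\sup_{\mathcal P(\Delta)}\rho\le A\psi(\Delta)$ for all large $n$ and all $\Delta\in[0,1]$. Recall that $T_c=\ell^{-1/(2q+4)}$, with $T_c=1$ for $q=\infty$.

**Corollary 6**

1. *For the single draw $f_{J_1}$, $T$ is admissible if and only if $T=O(T_c^2)$.*
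2. *For the committee, $T$ is admissible if and only if $T=O(T_c)$.*
3. *For the vote, $T=O(T_c)$ is necessary, and $T=O(1+T_cL^{-3/4}\sqrt{\log M})$ is sufficient.*

*In particular, if $q<\infty$ and $M=\lceil n^b\rceil$ with $b>0$, the temperature $n^\kappa$ is admissible for the vote if and only if $\kappa<1/(2q+4)$. If $q=\infty$, the admissible temperatures are exactly the bounded ones.*

**Remark 7** (ORIGIN OF THE EXPONENT) *Here is an informal explanation for $q=0$. If only two classifiers carry weight, the vote follows the heavier one and acts as a selection rule. Apart from exact ties, a new classifier appears only when three weights are comparable. For three well separated classifiers, two score differences of typical size $\sqrt n$ must then both be $O(T)$. This has probability about $T^2/n$, which reaches $n^{-1/2}$ at $T=n^{1/4}$. A union bound over triples would cost $M^3$, so the proofs take another route.*

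**Remark 8** (ADAPTATION) *The bounded temperatures are the only ones admissible for all $q\in[0,\infty]$ at once. Omitting the temperature is thus justified for every family, whether or not its members have similar errors. By contrast, the temperature $\sqrt{n/\log M}$, familiar from prediction with expert advice, gives the vote a worst-case regret of constant order.*

## 3. Aggregation of SVM Classifiers

We return to the procedure of Loustau (2008). The sample is cut into two parts of sizes $n_1$ and $n_2=\lceil an/\log n\rceil$. The first part is used to compute

$$\hat f^\alpha=\operatorname{sign}\hat F^\alpha,\qquad\hat F^\alpha=\arg\min_{f\in\mathcal H_K}\Big(\frac1{n_1}\sum_{i=1}^{n_1}(1-Y_if(X_i))_++\alpha\|f\|_K^2\Big).$$

Here $\mathcal H_K$ is a Sobolev space, and $\alpha$ runs over a grid $\mathcal G$ with at most $n^b$ points for some $b>0$. The second part gives the weights (1) and the aggregate $\tilde f_n$. Let

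$$\Delta_n=\mathbb E\min_{\alpha\in\mathcal G}R(\hat f^\alpha,f^*).$$

**Theorem 9** *Suppose that $P$ has margin parameter $q$ and that $T\le n^\kappa$, where $\kappa=0$ or $\kappa<1/(2q+4)$. Then, with a constant $C$ depending on $a,b,c_0,q$ and $\kappa$,*

$$\big|\mathbb ER(\tilde f_n,f^*)-\Delta_n\big|\le C\left(\sqrt{\frac{\Delta_n^\theta\log^2n}n}+\Big(\frac{\log^2n}n\Big)^{\frac1{2-\theta}}\right).$$

*Consequently, let $\gamma<1/(2-\theta)$. If $\Delta_n\le An^{-\gamma}$, then $\mathbb ER(\tilde f_n,f^*)\le(A+o(1))n^{-\gamma}$. If $\Delta_n\ge n^{-\gamma}$, then $\mathbb ER(\tilde f_n,f^*)/\Delta_n\to1$.*

The proof uses no property of the kernel, so the statement also holds for a grid of Gaussian SVM.

**Remark 10** (COMPARISON WITH LOUSTAU, 2008) *The exponents $\gamma(q,s)$ of that paper are all below $1/(2-\theta)$. In this range, aggregation preserves the constant of a learning rate as well as its exponent. Theorem 9 also says that the aggregate cannot improve on the best SVM by more than the residual term. This is consistent with Tables 2 and 3 of that paper, where the aggregate beats the best SVM in none of the eighteen rows.*

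Loustau (2008, Remark 15) also proposes to average the aggregates over splits of the sample, and notes that the oracle inequality with factor 2 is preserved. The constant 1 is not preserved, even for a family that does not depend on the split.

**Proposition 11** *Let $\bar f_n$ be the average of the aggregates (1) computed on all subsamples of size $n_2$, and let $V=\lfloor n/n_2\rfloor$. For every odd $M\ge3$ and every $\Delta\in(0,1/2]$, there are a noise-free $P$ and $M$ classifiers, each with excess risk $\Delta$, such that at every temperature*

$$\mathbb ER(\bar f_n,f^*)\ge\frac{2M}{M+1}\big(1-e^{-V/(2M^2)}\big)\Delta.$$

For the split above, $V\to\infty$. Hence no leading constant below 2 is possible for $\bar f_n$ over general families.

## 4. Conclusion

Taking the sign of an aggregate has a cost that is quadratic in the temperature, whereas the cost of the temperature for the hinge risk is linear. The vote therefore behaves like an optimal selection rule up to a temperature of about $T_c$. Beyond that point it can do markedly better or markedly worse than the best classifier.

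Our bounds hold in expectation, and the lower bounds use families built for the purpose. We do not know whether a family of SVM classifiers can attain them. For the full vote and $M\ge\log n$, the critical temperature is located only up to a factor $(\log M)^{1/4}$. Theorem 2 suggests that $T_c$ is the exact order.

## 5. Proofs

Below, $C$ denotes constants depending at most on $c_0$.

### 5.1 Preliminary Lemmas

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be an infinite i.i.d. sequence. Write $Pg=\int g\,dP$, and $P_\nu$ for the empirical measure of $Z_1,\dots,Z_\nu$. For $z=(x,y)$, put

$$h_j(z)=yf_j(x),\qquad d_{jk}(z)=\mathbb 1_{\{f_j(x)\ne f_k(x)\}},\qquad\delta_{jk}=Pd_{jk}.$$

Let $o$ be an index of minimal risk, and set

$$\beta=1/T,\qquad\tau=\tanh\beta,\qquad\varepsilon=\psi(\Delta)+T\ell.$$

For $\nu\ge n$, let $\omega^\nu$ be the weights (1) built on $\nu$ observations. We denote by $\langle\cdot\rangle_\nu$, $\operatorname{Cov}_\nu$ and $\operatorname{Var}_\nu$ the mean, covariance and variance over the index $j$ under $\omega^\nu$. Finally, let

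$$m_\nu(z)=\langle h(z)\rangle_\nu,\qquad v_\nu=P(1-m_\nu^2),\qquad G_\nu=\tfrac12P(h_o-m_\nu)=\sum_j\omega_j^\nu R(f_j)-R(f_o).$$

Since $e^{\beta h}=(1+\tau h)\cosh\beta$ for $h=\pm1$, every vector $g=(g_j)$ satisfies

$$\langle g\rangle_{\nu+1}=\langle g\rangle_\nu+\frac{\tau\operatorname{Cov}_\nu(g,h(Z_{\nu+1}))}{1+\tau m_\nu(Z_{\nu+1})}.\tag{7}$$

Removing an observation gives the same formula with $-\tau$ in place of $\tau$. This leave-one-out tilting is classical, and it is also the starting point of Høgsgaard et al. (2026).

The entropy of $\omega^\nu$ equals $\log\sum_je^{\beta\nu P_\nu h_j}-\beta\nu P_\nu m_\nu$ and is at most $\log M$. Hence

$$\max_jP_\nu h_j-P_\nu m_\nu\le T\ell.\tag{8}$$

The first bound of the next lemma is the hinge risk inequality of Lecué (2007b), with a temperature added.

**Lemma 12** *For all $T>0$ and $\nu\ge n$, we have $\mathbb EG_\nu\le C\varepsilon$ and $\mathbb Ev_\nu\le C\varepsilon/\tau$.*

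**Proof** By (3), a classifier $f$ satisfies $\mathbb P(f\ne f^*)\le R(f,f^*)/t+c_0t^q$ for all $t>0$. Optimizing in $t$ gives $\mathbb P(f\ne f^*)\le CR(f,f^*)^\theta$. This also holds for $q=\infty$. With $e_j=R(f_j)-R(f_o)$, it follows that $P(h_j-h_o)^2\le C(\Delta^\theta+e_j^\theta)$.

We use Bernstein's inequality, a union bound and then Young's inequality. With probability at least $1-e^{-x}$, for all $j$,

$$(P_\nu-P)(h_j-h_o)\le C\sqrt{(\Delta^\theta+e_j^\theta)\ell(1+x)}+C\ell(1+x)\le e_j+C\psi(\Delta)(1+x).$$

So $W_\nu=\max_j[(P_\nu-P)(h_j-h_o)-e_j]$ has expectation at most $C\psi(\Delta)$. Averaging over $j$ with the weights and using (8), we get

$$-T\ell\le P_\nu(m_\nu-h_o)\le W_\nu-G_\nu.\tag{9}$$

This proves the first bound.

Let $Z=Z_{\nu+1}$. By (7), $m_{\nu+1}(Z)\ge m_\nu(Z)+\frac\tau2(1-m_\nu(Z)^2)$. By exchangeability, $\mathbb Em_{\nu+1}(Z)=\mathbb EP_{\nu+1}m_{\nu+1}$. Using (9) at size $\nu+1$,

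$$\tfrac\tau2\mathbb Ev_\nu\le\mathbb EP_{\nu+1}(m_{\nu+1}-h_o)+2\mathbb EG_\nu\le\mathbb EW_{\nu+1}+2\mathbb EG_\nu\le C\varepsilon.\qquad\blacksquare$$

We can now settle the easy parts of Theorems 1 and 2. The majority of three independent signs with mean $m$ has mean $(3m-m^3)/2$. Therefore

$$\rho(\tilde f_n)=\mathbb EG_n+\mathbb EPD,\qquad\rho(\check f_n)=\mathbb EG_n+\mathbb EPD_3,\tag{10}$$

where

$$D(z)=\mathbb 1_{\{\operatorname{sign}\tilde f_n(x)\ne y\}}-\frac{1-m_n(z)}2,\qquad D_3=-\frac{m_n(1-m_n^2)}4.$$

Both $|D|$ and $|D_3|$ are at most $1-m_n^2$. Since $1/\tau\le1+T$, Lemma 12 gives (5) for both procedures.

At any point, the probability that either procedure differs from $f^*$ is at most twice the total weight of the classifiers that do. Thus $-\Delta\le\rho\le\Delta+2\mathbb EG_n$.

These two bounds prove (4) and (6) when $T\le5$ or $T^2\ell>1$. **Until the end of Section 5.3 we assume $T\ge5$ and $T^2\ell\le1$.** Then $\beta/2\le\tau\le\beta\le1/5$, and it remains to show

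$$|\mathbb EPD|\le C\big(\varepsilon+T^2L^{3/2}/n\big),\qquad|\mathbb EPD_3|\le C(\varepsilon+T^2\ell).\tag{11}$$

Put $N=n+1$. Call a function $\varphi$ on $[-1,1]$ *regular* if it vanishes at $\pm1$, is $K$-Lipschitz, and satisfies

$$\varphi(y)\le\varphi(x)+\varphi'(x)(y-x)+K(y-x)^2\quad\text{for all }x,y,$$

for some measurable function $\varphi'$ bounded by $K$. Here $K$ is a sufficiently large absolute constant. The effect of an observation on its own prediction is measured by

$$\Gamma(\varphi)=\mathbb E\big[\varphi(m_N(Z_N))-\varphi(m_n(Z_N))\big].$$

**Lemma 13** *If $\varphi$ is regular, then $|\Gamma(\varphi)|\le|\mathbb E(P_N-P)\varphi(m_N)|+C\beta\varepsilon$.*

**Proof** By exchangeability, $\Gamma(\varphi)=\mathbb EP_N\varphi(m_N)-\mathbb EP\varphi(m_n)$. So we must bound $|\mathbb EP\varphi(m_N)-\mathbb EP\varphi(m_n)|$.

Let $c_\nu(z,z')=\operatorname{Cov}_\nu(h(z),h(z'))$. We have $|c_\nu(z,z')|\le\langle|h(z)-m_\nu(z)|\rangle_\nu=1-m_\nu(z)^2$. By (7) and regularity,

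$$\varphi(m_N(z))\le\varphi(m_n(z))+\tau\varphi'(m_n(z))\,c_n(z,Z_N)+C\tau^2(1-m_n(z)^2).$$

The mean of $c_n(z,Z_N)$ over $Z_N$ is $\operatorname{Cov}_n(h(z),Ph-Ph_o)$, which is at most $4G_n$ in absolute value. Lemma 12 now gives $\mathbb EP\varphi(m_N)\le\mathbb EP\varphi(m_n)+C\tau\varepsilon$.

Conversely, let $m^{(i)}$ be computed from $Z_1,\dots,Z_N$ with $Z_i$ removed. It has the law of $m_n$, and

$$\varphi(m^{(i)}(z))\le\varphi(m_N(z))-\tau\varphi'(m_N(z))\,c_N(z,Z_i)+C\tau^2(1-m_N(z)^2).$$

The average of $c_N(z,Z_i)$ over $i$ is $\operatorname{Cov}_N(h(z),P_Nh-\max_kP_Nh_k)$. By (8), it is at most $2T\ell$ in absolute value. Lemma 12 gives the reverse inequality. ∎

The next lemma is the key step. It shows that the places where two drawn classifiers disagree are hard to predict from the first of them and half of the sample. It is in the spirit of the bounds on sums of squared influences in Talagrand (1996).

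A *coupling* is a symmetric matrix $\pi=(\pi_{jk})$ with positive entries summing to 1. To a coupling we associate

$$p_j=\sum_k\pi_{jk},\qquad u_j=\frac1{p_j}\sum_k\pi_{jk}d_{jk},\qquad F_\pi=\sum_jp_ju_j,\qquad Q_\pi=\sum_jp_ju_j^2.$$

The functions $u_j$ take values in $[0,1]$. Let $n_0=\lfloor N/2\rfloor$ and $\mathcal A=\sigma(Z_1,\dots,Z_{n_0})$, and consider the random coupling

$$\hat\pi_{jk}=\mathbb E[\omega_j^N\omega_k^N\mid\mathcal A].$$

**Lemma 14** *We have $\mathbb EPQ_{\hat\pi}\le CT^2\ell$.*

**Proof** Let $p_j$ and $u_j$ be associated with $\hat\pi$. Put $s_j^2=Pu_j^2$ and $g_j=u_jh_j$. All of these are $\mathcal A$-measurable. We have to bound $B=\mathbb EPQ_{\hat\pi}=\mathbb E\langle s^2\rangle_N$.

Write $Z=Z_{N+1}$, and let $P'$ be the empirical measure of $Z_{n_0+1},\dots,Z_{N+1}$. By exchangeability of these observations given $\mathcal A$,

$$I:=\mathbb E\langle g(Z)-Pg\rangle_{N+1}=\mathbb E\langle(P'-P)g\rangle_{N+1}.$$

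*Upper bound on $I$.* Let $W=\max_j|(P'-P)g_j|/(s_j+\sqrt\ell)$. Bernstein's inequality and a union bound, given $\mathcal A$, show that $\mathbb EW^2\le C\ell$. Since $\omega_j^{N+1}\le e^{2\beta}\omega_j^N\le2\omega_j^N$, the Cauchy–Schwarz inequality gives

$$I\le\mathbb E\big[W\langle s+\sqrt\ell\rangle_{N+1}\big]\le C\big(\sqrt{\ell B}+\ell\big).\tag{12}$$

*Lower bound on $I$.* We have $\mathbb E\langle g(Z)-Pg\rangle_N=0$. So (7) gives

$$I=\tau\,\mathbb E\frac{A_1-A_2}{1+\tau m_N(Z)},\qquad A_1=\operatorname{Cov}_N(g(Z),h(Z)),\quad A_2=\operatorname{Cov}_N(Pg,h(Z)).$$

Writing each covariance as a sum over pairs, we find

$$A_1=\sum_{j,k}\omega_j^N\omega_k^N\big(u_j(Z)+u_k(Z)\big)d_{jk}(Z),\qquad|A_2|\le\sum_{j,k}\omega_j^N\omega_k^N(Pu_j+Pu_k)\,d_{jk}(Z).$$

Hence $A_1\ge0$ and $\mathbb EA_1=2B$, while $\mathbb E|A_2|\le2\mathbb E\sum_jp_j(Pu_j)^2\le2B$. As $\tau\le1/5$,

$$\frac I\tau\ge\frac{2B}{1+\tau}-\frac{2\tau B}{1-\tau}-\mathbb EA_2\ge B-\mathbb EA_2.\tag{13}$$

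Moreover, $\mathbb EA_2=\mathbb E\operatorname{Cov}_N(Pg,Ph)\le\big(B\,\mathbb E\operatorname{Var}_N(Ph)\big)^{1/2}$. Up to a term independent of $j$, $P_Nh_j$ equals $(T/N)\log\omega_j^N$. Thus

$$\operatorname{Var}_N(Ph)\le2\max_j\big((P_N-P)h_j\big)^2+\frac{2T^2}{N^2}\sum_j\omega_j^N\log^2\omega_j^N.$$

The first term has expectation at most $C\ell$ by Hoeffding's inequality. The weights below $e^{-x}/M$ have total mass at most $e^{-x}$, so the last sum is at most $C\log^2M$. Since $T^2\ell\le1$, we obtain $\mathbb EA_2\le C\sqrt{\ell B}$.

With (12) and (13), this yields $\tau B\le C(\sqrt{\ell B}+\ell)$. Therefore $B\le C\ell/\tau^2$. ∎

### 5.2 Proof of Theorem 1

We first turn Lemma 14 into a bound on distances between classifiers. The tool is the halving algorithm (see Littlestone, 1988).

**Lemma 15** *Every coupling satisfies $\sum_{j,k}\pi_{jk}\sqrt{\delta_{jk}}\le2\sqrt{(\log_2M)\,PQ_\pi}$.*

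**Proof** Let $X_1',X_2',\dots$ be auxiliary independent copies of $X$. Let $V_j^t$ be the set of indices $k$ such that $f_k$ agrees with $f_j$ at $X_1',\dots,X_t'$. Define $a_j\ge0$ by

$$a_j(x)^2=\sum_{t\ge0}\mathbb P\big(f_k(x)=f_j(x)\text{ for at most half of the }k\in V_j^t\big).$$

Then $Pa_j^2$ is the expected number of $t$ with $|V_j^{t+1}|\le|V_j^t|/2$. These sets decrease and always contain $j$, so $Pa_j^2\le\log_2M$.

Suppose that $\delta_{jk}>0$ and $f_j(x)\ne f_k(x)$. With probability $(1-\delta_{jk})^t$ we have $V_j^t=V_k^t$. In that case the event in the definition occurs for $j$ or for $k$. Summing over $t$ gives $a_j(x)^2+a_k(x)^2\ge1/\delta_{jk}$. It follows that $\sqrt{\delta_{jk}}\le P[(a_j+a_k)d_{jk}]$.

By symmetry of $\pi$, the sum in the lemma is at most $2\sum_jp_jP(a_ju_j)$. The Cauchy–Schwarz inequality concludes the proof. ∎

We shall use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). Let $\sigma_i$ be independent uniform signs, $\varphi_i$ be 1-Lipschitz functions vanishing at 0, and $\Phi$ be convex and increasing. Then, for every bounded set $S$ of vectors,

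$$\mathbb E\Phi\Big(\tfrac12\sup_{t\in S}\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\Big)\le\mathbb E\Phi\Big(\sup_{t\in S}\Big|\sum_i\sigma_it_i\Big|\Big).$$

**Lemma 16** *If $\varphi$ is regular, then $|\mathbb E(P_N-P)\varphi(m_N)|\le CTL^{3/2}/n$.*

**Proof** Dividing by $K$, we may suppose that $\varphi$ is 1-Lipschitz. We extend it by zero to $\mathbb R$. Put $\zeta=\sqrt{L/n_0}$. For an index $j$ and $r\ge\zeta$, let

$$U_{j,r}=\sup_w\Big|(P_{n_0}-P)\,\varphi\Big(\sum_kw_kh_k\Big)\Big|,$$

where $w$ runs over the probability vectors with $\sum_kw_k(\sqrt{\delta_{jk}}+\zeta)\le r$.

The maps $t\mapsto\varphi(h_j(Z_i)+t)$ vanish at 0. We symmetrize, and apply the contraction principle with $t_i=\sum_kw_k(h_k-h_j)(Z_i)$. With $\lambda_k=\zeta/(\sqrt{\delta_{jk}}+\zeta)\le1$, this gives

$$\mathbb E\exp\Big(\frac{n_0\zeta\,U_{j,r}}{8r}\Big)\le\mathbb E\exp\Big(\max_k\lambda_k\Big|\sum_{i\le n_0}\sigma_i\frac{(h_k-h_j)(Z_i)}2\Big|\Big)\le2\sum_k\big(1+\delta_{jk}(\cosh\lambda_k-1)\big)^{n_0}.$$

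Since $\delta_{jk}(\cosh\lambda_k-1)\le\delta_{jk}\lambda_k^2\le\zeta^2$, the right side is at most $2Me^L$.

Let $\Xi$ be the maximum of $U_{j,r}/r$ over $j$ and over $r=\zeta,2\zeta,4\zeta,\dots$, up to the first value above $1+\zeta$. There are at most $C\log(en)$ such values. So $\mathbb E\exp(L\Xi/(8\zeta))\le Ce^{3L}$, and therefore $\mathbb E\Xi^2\le C\zeta^2$.

For every $j$,

$$|(P_{n_0}-P)\varphi(m_N)|\le2\Xi\Big(\sum_k\omega_k^N\sqrt{\delta_{jk}}+\zeta\Big).$$

We average over $j$ with the weights $\omega_j^N$ and condition on $\mathcal A$, noting that $\Xi$ is $\mathcal A$-measurable. Lemmas 15 and 14 give

$$\mathbb E|(P_{n_0}-P)\varphi(m_N)|\le2\,\mathbb E\Big[\Xi\Big(2\sqrt{(\log_2M)PQ_{\hat\pi}}+\zeta\Big)\Big]\le C\zeta\big(T\sqrt{\ell\log M}+\zeta\big).$$

This is at most $CTL^{3/2}/n$. Finally, $\mathbb EP_N\varphi(m_N)=\mathbb EP_{n_0}\varphi(m_N)$ by exchangeability. ∎

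**Proof (of Theorem 1)** Let $\Psi(s)=\log(1+e^{-2|s|})$. Then $\Psi'(s)=\tanh s-\operatorname{sign}s$ for $s\ne0$, and $\Psi$ vanishes at both $+\infty$ and $-\infty$. For $b\in\{0,\beta\}$, define $\varphi_b$ by $\varphi_b(\tanh s)=\Psi(s-b)$. Explicitly,

$$\varphi_b(m)=\log\big[(1+m)e^{-b}+(1-m)e^b\big]-\log H(m),\qquad H(m)=\max\{(1+m)e^{-b},(1-m)e^b\}.$$

This function vanishes at $\pm1$, and its first term is concave and Lipschitz. The function $H$ is convex, $e$-Lipschitz and at least $1/e$. Hence, for a subgradient $H'$,

$$-\log H(y)\le-\log H(x)-\frac{H'(x)}{H(x)}(y-x)+\frac{e^4}2(y-x)^2.$$

So $\varphi_b$ is regular.

Write $m=m_n(Z_N)$, $m^+=m_N(Z_N)$ and $D=D(Z_N)$. Suppose first that $m=\tanh s$ with $s$ finite. Then (7) gives $m^+=\tanh(s+\beta)$. Also $2D=m-\chi$, where $\chi\in\{-1,1\}$ and $\chi=\operatorname{sign}s$ if $s\ne0$.

We have $\operatorname{sign}t\le\chi$ for $t<s$, and $\operatorname{sign}t\ge\chi$ for $t>s$. Moreover, $|\tanh t-m|\le C\beta(1-m^2)$ for $|t-s|\le\beta$. Integrating $\Psi'$ over $[s,s+\beta]$ and over $[s-\beta,s]$, we obtain

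$$\varphi_0(m^+)-\varphi_0(m)-C\beta^2(1-m^2)\le2\beta D\le\varphi_\beta(m^+)-\varphi_\beta(m)+C\beta^2(1-m^2).$$

If $m=\pm1$, all these terms vanish. We take expectations and apply Lemmas 12, 13 and 16:

$$2\beta|\mathbb EPD|\le\max_b|\Gamma(\varphi_b)|+C\beta^2\mathbb Ev_n\le C\big(TL^{3/2}/n+\beta\varepsilon\big).$$

This is the first inequality in (11). ∎

### 5.3 Proof of Theorem 2

For the committee, the relevant function is $1-m^2$, which is linear in the $d_{jk}$. This allows a geometric argument in place of Lemmas 15 and 16. It combines offset symmetrization (Liang et al., 2015) with the control of a cone by the measure of its polar (Chandrasekaran et al., 2012).

**Lemma 17** *For all points $z_1,\dots,z_{n_0}$ and all $\lambda>0$,*

$$\mathbb E\sup_\pi\sum_{i\le n_0}\big[\sigma_iF_\pi(z_i)-\lambda Q_\pi(z_i)\big]\le\frac{C\log M}\lambda,$$

*where the supremum is over all couplings.*

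**Proof** We identify a function with its vector of values in the Euclidean space $\mathbb R^{n_0}$. Let $\xi$ be a standard Gaussian vector.

In any subfamily of $\mathcal F$, some member maximizes $\xi\cdot h_k$ with probability at least $1/M$. We place such a member last, remove it, and repeat. This numbers the family so that, for every $j$,

$$\mathbb P\big(\xi\cdot(h_k-h_j)\le0\text{ for all }k<j\big)\ge1/M.$$

Coordinatewise, $h_k-h_j=-2h_jd_{jk}$, and $-h_j\xi$ has the law of $\xi$. So the cone

$$\mathcal K_j=\{y:\ y\cdot d_{jk}\le0\text{ for all }k<j\}$$

has Gaussian measure at least $1/M$. The distance from $\xi$ to $\mathcal K_j$ is a 1-Lipschitz function of $\xi$ that vanishes with probability at least $1/M$. By Gaussian concentration, its mean is at most $\sqrt{2\log M}$. By concentration again and a union bound, $\Lambda=\max_j\operatorname{dist}(\xi,\mathcal K_j)$ satisfies $\mathbb E\Lambda^2\le C\log M$.

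Given a coupling, let $u_j^-=p_j^{-1}\sum_{k<j}\pi_{jk}d_{jk}$. Then $0\le u_j^-\le u_j$, and $F_\pi=2\sum_jp_ju_j^-$ by symmetry. Since $y\cdot u_j^-\le0$ for $y\in\mathcal K_j$, we have $\xi\cdot u_j^-\le\Lambda\|u_j\|$. Hence

$$\xi\cdot F_\pi\le2\Lambda\Big(\sum_iQ_\pi(z_i)\Big)^{1/2}.$$

With $\mu=\mathbb E|\xi_1|$, this gives $\mu^{-1}\xi\cdot F_\pi-\lambda\sum_iQ_\pi(z_i)\le\Lambda^2/(\mu^2\lambda)$ for every $\pi$. Take $\sigma_i=\operatorname{sign}\xi_i$, so that $\mathbb E[\xi\mid\sigma]=\mu\sigma$. Jensen's inequality concludes the proof. ∎

**Proof (of Theorem 2)** The function $\varphi(m)=1-m^2$ is regular. The derivative of $\varphi(\tanh s)$ in $s$ is $-2m(1-m^2)$, and its second derivative is at most $4(1-m^2)$ in absolute value. With $m$ and $m^+$ as above, Taylor's formula gives

$$|\varphi(m^+)-\varphi(m)-8\beta D_3(Z_N)|\le C\beta^2(1-m^2).$$

Next, $\varphi(m_N)=2\sum_{j,k}\omega_j^N\omega_k^Nd_{jk}$. Exchangeability and conditioning on $\mathcal A$ show that $\mathbb E(P_N-P)\varphi(m_N)=2\mathbb E(P_{n_0}-P)F_{\hat\pi}$. By Lemmas 12 and 13,

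$$\beta|\mathbb EPD_3|\le|\mathbb E(P_{n_0}-P)F_{\hat\pi}|+C\beta\varepsilon.\tag{14}$$

Let $P''$ be the empirical measure of an independent sample $Z_1'',\dots,Z_{n_0}''$. For either sign,

$$\pm\mathbb E(P_{n_0}-P)F_{\hat\pi}\le\mathbb E\sup_\pi\big[\pm(P_{n_0}-P'')F_\pi-\beta(P_{n_0}+P'')Q_\pi\big]+\beta\,\mathbb E(P_{n_0}+P)Q_{\hat\pi}.$$

In the first term, we exchange each $Z_i$ with $Z_i''$ at random and split the supremum in two. By Lemma 17, this term is at most $CT\ell$.

For the second term, replace one $Z_i$, $i\le n_0$, by $Z_i''$. Each weight changes by a factor at most $e^{4\beta}$, so $Q_{\hat\pi}$ changes pointwise by a factor at most $e^{20\beta}$. The new coupling has the law of $\hat\pi$ and is independent of $Z_i$. Hence $\mathbb EP_{n_0}Q_{\hat\pi}\le e^4\,\mathbb EPQ_{\hat\pi}$. By Lemma 14, the second term is also at most $CT\ell$.

Inserting these bounds in (14) gives the second inequality in (11). ∎

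### 5.4 Proof of Theorem 4

It is enough to give one example for each term. In each of them, the unused mass is placed at a point where $Y=1$ and all the classifiers equal 1.

*The term $\min\{\Delta,T^2\ell\}$.* We use independent copies of a Condorcet-type paradox. Let

$$k=\lfloor\log_3M\rfloor,\qquad w=\min\Big\{\frac{T^2}{108n},\frac\Delta{3k}\Big\}.$$

Take $Y\equiv1$ and points $x_{b,i}$ of mass $w$, for $b\le k$ and $i\le3$. For $a\in\{1,2,3\}^k$, let $f_a(x_{b,i})=1$ if and only if $i=a_b$. Every $f_a$ has excess risk $2kw\le\Delta$.

Let $N_{b,i}$ be the number of observations at $x_{b,i}$. The total weight $p_{b,i}$ of $\{a:a_b=i\}$ is proportional to $e^{2N_{b,i}/T}$. The vote is right at $x_{b,i}$ only if $p_{b,i}\ge1/2$. The committee is right there only if at least two draws have $a_b=i$. So both procedures err on at least two points of each block $b$, as every $f_a$ does.

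We have $\mathbb E(N_{b,i}-N_{b,i'})^2=2nw$ for $i\ne i'$. By Chebyshev's inequality, with probability at least $1-54nw/T^2\ge1/2$, the three counts of block $b$ differ by less than $T/3$. In that case $1/5<p_{b,i}<1/2$ for all $i$, and the vote errs on all three points. So does the committee if its draws have three distinct values of $a_b$, which has probability at least $6/125$. Thus $\rho\ge ckw$, which is of order $\min\{\Delta,T^2\ell\}$.

Now change the signs of the $f_a$ on the blocks. Each $f_a$ then errs on one point per block. Both procedures err on at most one point per block, and on none under the events above. This gives $\rho\le-ckw$, and proves the second inequality of the theorem.

*The term $\min\{1,T\ell\}$.* Take $Y\equiv1$ and a point $x_1$ of mass $w=\min\{1,T\log(M-1)/(4n)\}$. Let $f_1\equiv1$, and let the other $M-1$ classifiers equal $-1$ at $x_1$.

These classifiers hold more than half of the weight when fewer than $T\log(M-1)/2$ observations fall at $x_1$. By Markov's inequality, this has probability at least $1/2$. Hence $\rho\ge w/4$ for the vote, for the committee and also for the single draw.

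*The term $\psi(\Delta)$.* This is a standard hypercube construction. Let $k=\lfloor\log M\rfloor$ and

$$\Delta'=\max\big\{\Delta,(k/n)^{\frac1{2-\theta}}\big\},\qquad t=\Delta'^{\,1-\theta},\qquad w=\frac{\Delta'^{\,\theta}}k,\qquad\lambda=\sqrt{\frac k{n\Delta'^{\,2-\theta}}}\le1.$$

For $b\le k$, take points $x_{b,1}$ and $x_{b,2}$ with masses $w(1+\lambda)/2$ and $w(1-\lambda)/2$. Set $2\eta-1=-t$ at these points. The margin assumption holds, because $kw=t^q$ if $q<\infty$ and $t=1$ if $q=\infty$.

For $a\in\{1,2\}^k$, let $f_a(x_{b,i})=-1$ if and only if $i=a_b$. The best classifier has $a\equiv1$. Its excess risk is $\Delta'(1-\lambda)/2$. This is at most $\Delta$, since $\Delta'=\Delta$ or $\lambda=1$.

Let

$$S_b=\sum_{i=1}^nY_i\big(\mathbb 1_{\{X_i=x_{b,2}\}}-\mathbb 1_{\{X_i=x_{b,1}\}}\big).$$

The values $a_b=1$ and $a_b=2$ have total weights proportional to $e^{S_b/T}$ and $e^{-S_b/T}$. On block $b$, neither procedure does better than the best classifier. If $S_b\le0$, the vote loses at least $tw\lambda$ on this block, and so does the committee with probability at least $1/2$.

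A summand of $S_b$ equals $\pm1$ with probability $w(1\pm t\lambda)/2$, and 0 otherwise. The Hellinger affinity between its law and the law of its opposite is

$$1-w+w\sqrt{1-t^2\lambda^2}\ge1-wt^2\lambda^2=1-1/n.$$

We apply Le Cam's inequality $\int\min(p,p')\ge\frac12(\int\sqrt{pp'})^2$ (Tsybakov, 2009, Lemma 2.3) to the two product laws. It gives $2\,\mathbb P(S_b\le0)\ge\frac12(1-1/n)^{2n}\ge1/32$. Hence

$$\rho\ge\frac{ktw\lambda}{128}=\frac1{128}\sqrt{\frac{k\Delta'^{\,\theta}}n}\ge c\,\psi(\Delta).\qquad\blacksquare$$

### 5.5 Proofs of Corollary 6, Theorem 9 and Proposition 11

**Proof (of Corollary 6)** Note that $T_c\ge1$ and $T_c^2\ell=\ell^{1/(2-\theta)}\le\psi(\Delta)$. The regret of the single draw is $\mathbb EG_n$. The sufficient conditions therefore follow from Lemma 12, from (6), and from (4) and (5), respectively.

Suppose that $T/T_c$ is unbounded. Fix $B\ge1$ and take $\Delta=BT_c^2\ell$. For infinitely many $n$, we have $\Delta\le\min\{1,T^2\ell\}$. For these $n$, Theorem 4 gives the vote and the committee a worst-case regret of at least $c\Delta$. On the other hand,

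$$\psi(\Delta)=(B^{\theta/2}+1)T_c^2\ell\le2\Delta/\sqrt B.$$

As $B$ is arbitrary, $T$ is not admissible.

For the single draw, the second example of Section 5.4 has $\Delta=0$ and regret at least $c\min\{1,T\ell\}$. Since $\psi(0)\le2T_c^2\ell\to0$, admissibility forces $T=O(T_c^2)$.

The last assertions follow from item 3. The endpoint $\kappa=1/(2q+4)$ is excluded because $\log M\to\infty$. ∎

**Proof (of Theorem 9)** We condition on the first subsample and apply Theorem 1 with $n_2$ observations, $M=\max\{3,\lceil n^b\rceil\}$ and $\Delta=\min_\alpha R(\hat f^\alpha,f^*)$. Then $\ell$ is of order $(\log^2n)/n$. Small values of $n$ are absorbed in the constant.

We use (5) if $\kappa=0$, and (4) otherwise. In both cases the conditional regret is at most a constant times $\psi(\Delta)$ in absolute value. We integrate over the first subsample, using the concavity of $\psi$.

For the consequences, observe that the residual term is increasing in $\Delta_n$. It is also $o(\Delta_n)$ whenever $\Delta_n\ge n^{-\gamma}$ with $\gamma<1/(2-\theta)$. ∎

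**Proof (of Proposition 11)** The family is a cyclic version of the example in Freund et al. (2004, Section 5). Write $M=2k+1$. Take $Y\equiv1$ and points $x_i$, $i\in\mathbb Z/M\mathbb Z$, each of mass $w=\Delta/(k+1)$. Let $f_j$ equal $-1$ at $x_j,\dots,x_{j+k}$ and 1 elsewhere. Each $f_j$ has excess risk $\Delta$.

By cyclic symmetry, every weight has expectation $1/M$. Hence $\bar f_n(x_i)$ is a U-statistic of order $n_2$, with kernel in $[-1,1]$ and mean $-1/M$. The inequality of Hoeffding (1963, Section 5) states that such a statistic exceeds its mean by $t$ or more with probability at most $e^{-Vt^2/2}$. So each $x_i$ is misclassified with probability at least $1-e^{-V/(2M^2)}$. It remains to note that $Mw=2M\Delta/(M+1)$. ∎
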